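# Asymptotically Optimal Shrinkage Iterations for Robust PCA of Random Matrices with Linear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** In experiments, weighted nuclear norm minimization separates a low rank matrix from sparse outliers at ranks where the convex model fails. We determine the best weights, and the limit of this approach, in an asymptotic random model. The low rank matrix is orthogonally invariant, with rank proportional to its size and a compactly supported limiting spectrum. The outliers are i.i.d., centered and of finite variance. We consider all programs made of a fixed number of linear, centered entrywise and singular value steps, under mild regularity conditions. For each number of singular value decompositions we find the smallest limiting error of such a program. One iteration, which knows neither the rank nor the outlier law, recovers the matrix whenever this class can. Recovery means arbitrarily small relative error in the large matrix limit. It holds at all amplitudes if the number of degrees of freedom per entry is below a Fisher information of the outlier law. This threshold is sharp for the class when the limiting spectrum has no positive atom. The proof also establishes the Gaussian equivalence conjecture of He et al. (2026).

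**Keywords** Low rank analysis · Robust PCA · Weighted nuclear norm · Phase transition

## 1 Introduction

Robust principal component analysis (RPCA) splits an $m\times n$ matrix $Y=X+E$ into a part $X$ of low rank $r$ and a sparse part $E$. Background subtraction and the removal of occlusions are typical uses. The standard model minimizes $\|X\|_*+\lambda\|E\|_1$. For incoherent square matrices, Candès et al. (2011) proved that it tolerates a constant fraction of random outliers when $r$ is at most of order $n/\log^2 n$.

Gu et al. (2017) replaced the nuclear norm by $\sum_i w_i\sigma_i(X)$, obtaining weighted nuclear norm minimization (WNNM). They showed that its proximal operator (WNNP) keeps the singular vectors of the input and replaces the singular values $\sigma_i$ by the solution of
$$\min_{d_1\ge\dots\ge d_n\ge0}\ \sum_i(\sigma_i-d_i)^2+w_id_i. \tag{1}$$
Their WNNM-RPCA solver alternates this operator with entrywise thresholding and linear updates. On random matrices with 5% outliers it succeeds at rank $0.45n$, while the convex model loses accuracy at $0.25n$. Their analysis does not show that $X$ is recovered, and they left the search for better weighting mechanisms open.

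Two questions remain. Which weights are best, and how large can the success region be made? We answer both for orthogonally invariant $X$ and i.i.d. outliers (Assumption 1), as $m,n,r$ grow proportionally. There are three contributions.

First, we prove an exact asymptotic description of iterations that alternate debiased entrywise and singular value shrinkage (Theorem 1). This settles Conjecture 1 of He et al. (2026).

Second, we find the smallest limiting error of any fixed program of linear, centered entrywise and singular value steps that uses $t$ singular value decompositions (Theorem 3). The corresponding weights can be learned from $Y$ (Theorem 2).

Third, we locate the success region (Theorem 4). In particular, for an outlier fraction $\rho<1$ and every centered outlier law of finite variance, our iteration reaches any prescribed relative error with probability tending to one whenever
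$$\lim\frac{r(m+n-r)}{mn}<i_H(\rho).$$
Here $i_H(\rho)>0$ is Huber's least Fisher information of a $\rho$-contaminated normal law.

Section 2 reviews earlier work. Section 3 presents the iteration and its optimality, and Sect. 4 derives the success region. Section 5 discusses limitations and Sect. 6 concludes. The proofs are in the Appendix.

## 2 Related Work

Guarantees for convex RPCA (Chandrasekaran et al. 2011; Candès et al. 2011) and for alternating projections (Netrapalli et al. 2014) give exact recovery of deterministic incoherent matrices. They do not cover linear rank together with a constant outlier fraction. For linear rank and Gaussian noise, the optimal singular value shrinker was derived by Troiani et al. (2022) and Pourkamali and Macris (2024).

The closest work is He et al. (2026). Following orthogonal approximate message passing (Ma and Ping 2017), they alternate that shrinker with a scalar posterior mean, both computed from known priors. They conjecture that each module behaves as if its input noise were Gaussian, and they analyze the resulting scalar recursion. The recursion (7), the spectral bound in Lemma 2 and the predicted recovery regimes are due to them. We prove that the recursion describes the algorithm, that the priors are unnecessary, and that no other program of this kind does better. We also give a self-contained proof of Lemma 2. The preprint arXiv:2612.43216 studies related estimators with one spectral and two entrywise denoisers.

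The spectrum after an entrywise nonlinearity was studied by Pennington and Worah (2017), Benigni and Péché (2021), and Speicher and Wendel (2024). Here both kinds of nonlinearity act repeatedly on the same data. We use graph matrices (Ahn et al. 2016), in the spirit of the analysis of vector iterations by Jones and Pesenti (2025). Our lower bound is a matrix counterpart of those of Celentano et al. (2020) and Montanari and Wu (2022) for first order methods.

## 3 Weighted Shrinkage for Robust PCA

### 3.1 The Model

Let $m\ge n$, $m\to\infty$ and $n/m\to\beta\in(0,1]$. Limits of random quantities are in probability. We use the normalized product $\langle A,B\rangle=\operatorname{tr}(A^TB)/(mn)$ and its norm $\|A\|$.

The *spectrum* of $A$ is the empirical law of the singular values $y_1,\dots,y_n$ of $A/\sqrt m$. If $A=\sqrt m\,U\operatorname{diag}(y_i)V^T$ and $f(0)=0$, put
$$f[A]=\sqrt m\,U\operatorname{diag}(f(y_i))V^T.$$
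Round brackets, as in $\psi(A)$, denote entrywise application. We use two standard facts: $\|f[A]-f[B]\|\le\operatorname{Lip}(f)\|A-B\|$, and the Wasserstein distance $W_2$ between the spectra is at most $\|A-B\|$.

Every Lipschitz map $f[\cdot]$ is a WNNP step followed by a linear update. Indeed, $\eta(y)=\frac12(y-f(y)/\operatorname{Lip}(f))$ is non-decreasing and lies in $[0,y]$. By (1), $\eta[A]$ is the WNNP of $A$ with weights $w_i=2\sqrt m\,(y_i-\eta(y_i))\ge0$. We therefore describe weights through $f$.

**Assumption 1** We observe $Y=X+E$, where:

1. The law of $X$ is invariant under left and right orthogonal multiplication. Its spectrum converges in $W_2$ to a compactly supported law $\nu\ne\delta_0$.
2. $E$ is independent of $X$. Its entries are i.i.d. from a fixed law $P$ with mean zero and finite positive variance.

For example, $X$ may be a fixed multiple of $AB^T/\sqrt r$ with standard Gaussian factors and $r/n$ convergent to a positive limit.

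Let $e\sim P$ and $g\sim N(0,1)$ be independent, and let $\Gamma$ be a standard Gaussian matrix independent of $X$. The spectrum of $X+\sqrt v\,\Gamma$ converges to a compactly supported law $\mu_v$, determined by $\nu,\beta,v$ (Dozier and Silverstein 2007).

Call $f$ *smooth* if it is odd and $C^1$ with bounded derivative. For such $f$ define
$$D_\mu(f)=(1-\beta)\int\frac{f(y)}y\,d\mu(y)+\beta\iint\frac{yf(y)-zf(z)}{y^2-z^2}\,d\mu(y)\,d\mu(z). \tag{2}$$
Both integrands extend to bounded continuous functions. By the divergence formula for spectral maps (Candès et al. 2013), (2) is the limiting divergence of $f[\cdot]$ per entry. Stein's lemma and Gaussian concentration give
$$\langle f[X+\sqrt v\,\Gamma],\sqrt v\,\Gamma\rangle\to v\,D_{\mu_v}(f). \tag{3}$$

### 3.2 Gaussian Equivalence

Consider the iteration
$$X_0=0,\qquad M_t=X_t+\psi_t(Y-X_t),\qquad X_{t+1}=M_t-f_t[M_t], \tag{4}$$
where $\psi_t,f_t$ are continuous with at most linear growth and $f_t(0)=0$. Define
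$$a_0=\int y^2d\nu,\qquad b_t=\mathbb E\,\psi_t(e+\sqrt{a_t}\,g)^2-a_t,\qquad a_{t+1}=\int f_t^2\,d\mu_{b_t}-b_t.$$
We impose the normalizations
$$\begin{gathered}\mathbb E\,\psi_t(e+\sqrt{a_t}\,g)=0,\qquad \mathbb E\big[\sqrt{a_t}\,g\,\psi_t(e+\sqrt{a_t}\,g)\big]=a_t,\\ \langle f_t[X+\sqrt{b_t}\,\Gamma],\sqrt{b_t}\,\Gamma\rangle\to b_t.\end{gathered} \tag{5}$$
For $C^1$ functions with bounded derivative, the last two follow from $\mathbb E\psi_t'=1$ and $D_{\mu_{b_t}}(f_t)=1$.

**Theorem 1** *Under Assumption 1 and (5), the following hold for every fixed $t$.*

*(a) The empirical law of the pairs $(E_{ij},(X-X_t)_{ij})$ converges in $W_2$ to $P\otimes N(0,a_t)$.*

*(b) The spectrum of $M_t$ converges in $W_2$ to $\mu_{b_t}$. For continuous $\eta$ of linear growth with $\eta(0)=0$, the errors $\|\eta[M_t]-X\|$ and $\|\eta[X+\sqrt{b_t}\,\Gamma]-X\|$ have the same limit.*

*(c) $\|X_t-X\|^2\to a_t$, $\ \|M_t-X\|^2\to b_t$ and $\langle X_t-X,M_t-X\rangle\to0$.*

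The proof is in Appendix 7.3. The iteration of He et al. (2026) has the form (4) and satisfies (5) by construction. Their spectral shrinker is bounded and continuous, and the scalar posterior mean is continuous with linear growth (Polyanskiy and Wu 2016). Parts (a) and (b) thus give their conjecture.

### 3.3 The Setting of the Weights

By Theorem 1, each step should minimize a second moment subject to a unit average slope. The optimal values are inverse Fisher informations. Let $J_E(\tau)$ be the Fisher information of $e+\sqrt\tau g$. Then
$$J_E(\tau)=\sup_{\psi\in C_c^\infty}\frac{(\mathbb E\,\psi'(e+\sqrt\tau g))^2}{\operatorname{Var}\psi(e+\sqrt\tau g)},\qquad\text{and we set}\qquad J_X(v)=\sup_{f\text{ smooth}}\frac{D_{\mu_v}(f)^2}{\int f^2d\mu_v}. \tag{6}$$
Put $\Phi_E(\tau)=1/J_E(\tau)-\tau$ and $\Phi_X(v)=1/J_X(v)-v$, and define
$$\tau_0=\int y^2d\nu,\qquad v_t=\Phi_E(\tau_t),\qquad \tau_{t+1}=\Phi_X(v_t). \tag{7}$$

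**Lemma 1** *The functions $\Phi_E$ and $\Phi_X$ are positive and non-decreasing on $(0,\infty)$. For $v>0$, the law $\mu_v$ has no atoms.*

Both ratios in (6) have empirical versions that involve only observed matrices. Maximizing them is a form of score matching (Hyvärinen 2005). Fix an enumeration $q_1,q_2,\dots$ of the positive rationals.

> **Algorithm 1** RPCA with learned weights
>
> **Input:** $Y$, a resolution $K$, a number of iterations $T$. Set $X_0=0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Put $R=Y-X_t$. Among $\psi\in\operatorname{span}\{1,\sin q_kx,\cos q_kx:k\le K\}$ for which $\psi'(R)$ has average entry 1, minimize $\|\psi(R)\|$. Set $M_t=X_t+\psi(R)$.
> 2. Compute the SVD of $M_t$ and its spectrum $\hat\mu$. Among $f\in\operatorname{span}\{\sin q_ky:k\le K\}$ with $D_{\hat\mu}(f)=1$, minimize $\|f[M_t]\|$. Set $X_{t+1}=M_t-f[M_t]$.
>
> **Output:** $X_T$.

Each minimization is a linear system of size $O(K)$. If it is degenerate, we take the zero function.

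**Theorem 2** *Under Assumption 1, fix $t$. For all sufficiently large $K$, the iterates of Algorithm 1 satisfy Theorem 1(c) with some constants $a_t^K,b_t^K$. As $K\to\infty$, we have $a_t^K\to\tau_t$ and $b_t^K\to v_t$.*

Lemma 1 and Theorem 2 are proved in Appendices 7.4 and 7.5.

### 3.4 Optimality

Other solvers keep Lagrange multipliers or momentum terms and do not obey (5). The following class allows for this.

A *program* is a list $A_0=Y,A_1,\dots,A_N$, of length independent of $m$, in which each matrix comes from the earlier ones by one of three steps:

- a linear combination;
- an entrywise function of any number of them, followed by subtraction of the average entry;
- a *spectral step* $f[A_j]$.

The coefficients and functions are fixed as $m\to\infty$, and may depend on $\nu$ and $P$. The functions must be *admissible*: they have at most linear growth and are continuous almost everywhere for the limiting law of their argument. The proof shows that these laws exist. Each step may also be perturbed by a matrix whose norm $\|\cdot\|$ tends to zero, which covers convergent data-driven coefficients.

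Algorithm 1 is a program. So is any fixed number of iterations of the WNNM-RPCA solver, provided that $P$ is symmetric, its thresholds are fixed in our normalization, and the limiting spectra have no atom at the jump of its reweighting rule. In that case all its maps are odd, so the averages vanish in the limit.

**Theorem 3** *Under Assumption 1, the output $A$ of every program with at most $t$ spectral steps satisfies*
$$\lim\|A-X\|^2\ \ge\ \delta_t:=\frac{\tau_tv_t}{\tau_t+v_t}.$$
*The bound is sharp. The limiting squared error of $(v_tX_t+\tau_tM_t)/(\tau_t+v_t)$, formed from Algorithm 1, tends to $\delta_t$ as $K\to\infty$.*

The proof is in Appendix 7.6. Write $\operatorname{mmse}(\tau)=\mathbb E\operatorname{Var}(e\mid e+\sqrt\tau g)=\tau-\tau^2J_E(\tau)$. This function is positive and non-decreasing, and $\delta_t=\operatorname{mmse}(\tau_t)$. Hence programs can make the limiting error arbitrarily small exactly when $\inf_t\tau_t=0$, and then Algorithm 1 does so.

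## 4 The Success Region

Let $\gamma=1-\nu(\{0\})<1$ be the limiting rank fraction, and put
$$d=1-(1-\gamma)(1-\beta\gamma).$$
This is the limit of $r(m+n-r)/(mn)$ when $r/n\to\gamma$.

We say that Algorithm 1 *recovers* $X$ if, for every $\varepsilon>0$, there are $K$ and $T$ independent of $m$ such that $\Pr(\|X_T-X\|\le\varepsilon\|X\|)\to1$.

**Lemma 2** (cf. He et al. 2026) *For every $v>0$, $\ vJ_X(v)\ge1-d$. If $\nu$ has no atom in $(0,\infty)$, then $vJ_X(v)\to1-d$ as $v\to0$.*

**Theorem 4** *Under Assumption 1, put $i(P)=\inf_{\tau>0}\tau J_E(\tau)$ and $i_0=\inf_{0<\tau\le\tau_0}\tau J_E(\tau)\ge i(P)$.*

*(a) If $d<i_0$, then Algorithm 1 recovers $X$, and*
$$\frac{\tau_t}{\tau_0}\le\left(\frac{d\,(1-i_0)}{(1-d)\,i_0}\right)^t.$$
*In particular, if $d<i(P)$, it recovers $\lambda X$ from $\lambda X+E$ for every fixed $\lambda>0$.*

*(b) Suppose that $d>i(P)$ and that $\nu$ has no atom in $(0,\infty)$. There are $\delta,\lambda_0>0$ such that, for every fixed $\lambda\ge\lambda_0$, every program applied to $\lambda X+E$ has $\lim\|A-\lambda X\|^2\ge\delta$.*

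Huber's (1964) least Fisher information can be written as
$$i_H(\rho)=\sup_{k>0}\frac{(1-\rho)^2\Pr(|g|<k)^2}{(1-\rho)\,\mathbb E\min(g^2,k^2)+\rho k^2}.$$

**Corollary 1** *Suppose that Assumption 1 holds and $P(\{0\})\ge1-\rho$.*

*(a) If $d<i_H(\rho)$, then Algorithm 1 recovers $X$.*

*(b) If $d<1-\rho$, then it recovers $X$ whenever $\tau_0$ is below a positive constant depending on $P$ and $d$.*

The proofs are in Appendices 7.7 and 7.8. Part (b) says that for large outliers, recovery extends to the parameter count $r(m+n-r)+\rho mn<mn$.

Table 1 evaluates part (a) for square matrices. For orientation, it also lists the largest tested rank fractions with relative error below $10^{-6}$ in Tables 3–5 of Gu et al. (2017), where $n=400$ and the tests stop at $0.45$.

**Table 1** Rank fractions $r/n$ for square matrices

| $\rho$ | $i_H(\rho)$ | Convex model (observed) | WNNM-RPCA (observed) | Corollary 1(a) (asymptotic) |
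|---|---|---|---|---|
| 0.05 | 0.796 | 0.20 | 0.45 | 0.54 |
| 0.10 | 0.671 | 0.15 | 0.35 | 0.42 |
| 0.20 | 0.489 | 0.10 | 0.20 | 0.28 |

## 5 Discussions

The condition $d<i(P)$ can be written as $\sup_\tau\operatorname{mmse}(\tau)/\tau<1-d$. This is the message passing condition for compressed sensing of $E$ at measurement rate $1-d$ (see Donoho et al. 2013). If the row and column spaces of $X$ were known, projecting them out would leave exactly $(m-r)(n-r)$ linear measurements of $E$. In this sense, not knowing the two spaces costs nothing in the threshold.

The results have several limits. We prove vanishing relative error, not exact equality at finite size, and we give no explicit bound on $K$. The lower bound covers programs of fixed length. It says nothing about all polynomial time algorithms, or about iteration counts that grow with $m$. Finally, we do not claim that the particular weights of Gu et al. attain the threshold.

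## 6 Conclusion

For orthogonally invariant matrices of linear rank with i.i.d. outliers, the scalar recursion (7) gives the best limiting accuracy of programs built from weighted singular value shrinkage and entrywise maps. Weights learned from the data follow this recursion. They recover the matrix at all amplitudes when the degrees of freedom per entry are below $i(P)$.

## 7 Appendix

We first expand polynomial iterates in series-parallel graphs. This yields two orthogonal spaces of matrices. One behaves like Gaussian noise under entrywise maps, and the other under singular value maps.

### 7.1 Diagram Matrices

Let $G=G^{(0)},G^{(1)},\dots$ be independent standard Gaussian matrices, independent of $E$. By invariance, we may give $X$ the singular vectors of $G$ and singular values independent of all these matrices. Put $\omega_{ij}=(E_{ij},G^{(0)}_{ij},G^{(1)}_{ij},\dots)$. A *label* is a centered function of $\omega_{11}$ with all moments finite.

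Let $\alpha$ be a finite simple bipartite graph with row and column vertices, terminals $s,t$, and a label $a_\epsilon$ on each edge $\epsilon$. The other vertices are *inner*, and we require that none of them is isolated. Put $N_u=m$ for a row vertex $u$ and $N_u=n$ for a column vertex. Define
$$(T_\alpha)_{ij}=\prod_{u\text{ inner}}N_u^{-1/2}\sum_\varphi\prod_\epsilon a_\epsilon(\omega_{\varphi(\epsilon)}).$$
Here $\varphi$ assigns distinct row indices to the row vertices and distinct column indices to the column vertices, with $\varphi(s)=i$ and $\varphi(t)=j$.

We call $\alpha$ a *diagram* if $s\ne t$ and every vertex lies on a simple path from $s$ to $t$. For matrices of any shape, $\|\cdot\|$ is the root mean square of the entries, and $A\approx B$ means $\|A-B\|\to0$.

**Lemma 3** *(a) For every graph $\alpha$ as above, each moment of the entries of $T_\alpha$ is bounded uniformly in $m$.*

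*(b) For a diagram, $\mathbb E\operatorname{tr}(T_\alpha T_\alpha^T/m)^p=O(m)$ for every integer $p\ge1$.*

*(c) For a diagram, the average entry of $T_\alpha$ tends to zero.*

*Proof* Let $\alpha$ have $k$ inner vertices. A product of labels has mean zero unless every position it uses is used at least twice.

(a) In a contributing term of the $2p$-th moment, each inner index is used by at least two assignments. There are $O(m^{pk})$ such terms, and the normalization is $O(m^{-pk})$.

(b) We use the coloring argument of Ahn et al. (2016). Color each index independently by a uniform vertex of $\alpha$, and keep only the assignments that respect colors. Then $T_\alpha$ is a constant times the average of the restricted matrices. By convexity it suffices to treat one coloring.

In the trace expansion, only copies of the same edge can now share a position. Fix a simple path from $s$ to $t$ with $\ell$ edges. In a contributing term, its $2p$ copies form a closed walk with at most $p\ell$ distinct edges, hence at most $p\ell+1$ indices. Each of the other $k-\ell+1$ inner vertices takes at most $p$ values. This gives $O(m^{pk+p+1})$ terms, with normalization $O(m^{-pk-p})$.

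(c) In the second moment of the average, the two assignments must use the same indices. This gives $O(m^{k+2})$ terms, with normalization $O(m^{-k-4})$. ∎

We define two types of diagrams from a row terminal to a column terminal, recursively. Transposition exchanges the terminals.

- A single edge has *parallel type*.
- A series composition $\pi_1\pi_2^T\pi_3\cdots\pi_k$ of parallel type diagrams, with odd $k\ge3$, has *series type*.
- A parallel composition of at least two pieces has *parallel type* if all pieces have series type, except possibly one single edge.

A series type diagram has an inner vertex lying on every path between the terminals. A parallel type diagram has none.

A *branch* is a connected component of the inner vertices, together with its edges to the terminals. A series type diagram consists of one branch.

Let $\langle\alpha,\alpha'\rangle$ be the sum, over isomorphisms that preserve $s$ and $t$, of the product of the covariances $\mathbb E\,aa'$ of corresponding labels.

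**Lemma 4** *(a) For diagrams from a row to a column, $\langle T_\alpha,T_{\alpha'}\rangle\to\langle\alpha,\alpha'\rangle$.*

*(b) Let $\sigma,\sigma_1,\dots,\sigma_k$ have series type. Write $\parallel$ for parallel composition and $\circ$ for the entrywise product. Then*
$$T_{\sigma_1\parallel\dots\parallel\sigma_k}\circ T_\sigma\approx T_{\sigma_1\parallel\dots\parallel\sigma_k\parallel\sigma}+\sum_j\langle\sigma_j,\sigma\rangle\,T_{\parallel_{l\ne j}\sigma_l},$$
*where an empty composition gives the all-ones matrix.*

*(c) Let $\pi_1,\dots,\pi_k,\pi$ be parallel type diagrams or their transposes that can be joined in series. If $T_\pi$ has size $N\times N'$, then*
$$N^{-1/2}\,T_{\pi_1\cdots\pi_k}T_\pi\approx T_{\pi_1\cdots\pi_k\pi}+\sqrt{N/N'}\,\langle\pi_k,\pi^T\rangle\,T_{\pi_1\cdots\pi_{k-1}},$$
*where an empty composition gives $\sqrt{N'}$ times the identity.*

*Proof* Each product is a sum over pairs of assignments. Group the pairs according to which vertices receive equal indices, and glue those vertices. On a doubled edge write $aa'=\mathbb E\,aa'+(aa'-\mathbb E\,aa')$. The edge is then either erased with a scalar factor or kept with a new label. This gives finitely many terms.

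In a given term, call a vertex *shared* if it belongs to both diagrams. Let $I$ be the set of inner vertices left isolated. All edges at $I$ were doubled, so the vertices of $I$ and their neighbors in either diagram are shared. Summing over the index of $u\in I$ gives $N_u(1+o(1))$, and Lemma 3(a) applies to the remaining graph.

*Entrywise products.* A shared inner vertex has weight $1/N_u$. It contributes order 1 if it lies in $I$, and order $m^{-1/2}$ otherwise. So a term survives only if all shared inner vertices lie in $I$. Then $I$ is the interior of a union of branches in each diagram, and the gluing is an isomorphism between these unions. This proves (b).

After erasing, what remains is a diagram or has no edges. The terms with no edges sum to $\langle\alpha,\alpha'\rangle+o(1)$ times the all-ones matrix. Lemma 3(c) now gives (a).

*Matrix products.* Let $o$ be the junction of the two diagrams, and let $B$ be the set of shared vertices outside $I$. A shared vertex other than $o$ contributes order 1 if it lies in $I$, and order $m^{-1/2}$ if it lies in $B$. This includes a terminal glued to an inner vertex, whose index is no longer summed. It also includes two glued terminals, for which the term is diagonal.

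The junction has weight only $N^{-1/2}$, so it contributes $m^{1/2}$ times more. The term therefore has norm $O(m^{(1-|B|)/2})$ in probability.

The set $B$ is nonempty: either $o\in B$, or a path from $o$ to $s$ leaves $I$. Thus only terms with $B=\{b\}$ survive. In either diagram, a path can then enter or leave $I$ only through $b$.

If $b=o$, no simple path between the terminals of a diagram can visit $I$. Hence $I$ is empty, and we get the first term of (c).

Otherwise $o\in I$, and every path between the terminals of $\pi$ passes through $b$. So $b$ is the far terminal of $\pi$, and all other vertices of $\pi$ lie in $I$. In the first diagram, every simple path from $s$ to $o$ stays outside $I$ until $b$ and inside $I$ afterwards. Hence $I\cup\{b\}$ spans $\pi_j\cdots\pi_k$ for some $j$. The gluing is an isomorphism with $\pi^T$, which forces $j=k$. The weights of $o$ and $b$ give the factor $\sqrt{N/N'}$, and summing over isomorphisms gives the second term. ∎

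Rules (b) and (c) can each be iterated. By Lemma 3, the errors have bounded entrywise moments in (b) and bounded normalized Schatten norms in (c), of every order. Interpolation and Hölder's inequality show that they remain negligible after further multiplications of the same kind.

### 7.2 Two Gaussian Spaces

For a sequence of random $m\times n$ matrices put
$$|A|=\inf\{\varepsilon>0:\Pr(\|A\|>\varepsilon)\to0\},$$
and identify sequences at distance zero. A diagonal argument shows that the sequences with $|A|<\infty$ form a complete space.

Let $\mathcal S$ and $\mathcal P$ be the closed spans of the matrices of series type and parallel type. By Lemma 4(a), inner products of their elements converge to constants, which we again denote by $\langle\cdot,\cdot\rangle$. Diagrams of different types are not isomorphic, so $\mathcal S\perp\mathcal P$. Since $G\in\mathcal P$, we can define
$$\mathcal Z=\mathcal S\oplus\mathbb RG,\qquad \mathcal W=\mathcal P\ominus\mathbb RG,\qquad\mathcal H=\mathcal Z\oplus\mathcal W.$$

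**Lemma 5** *Let $Z=(Z_1,\dots,Z_k)$ have components in $\mathcal Z$. Let $z$ be a centered Gaussian vector, independent of $e$, with covariances $\langle Z_a,Z_b\rangle$. The empirical law of the entries of $(E,Z)$ converges in $W_2$ to the law of $(e,z)$.*

*If $\phi$ is Lipschitz and $\mathbb E\phi(e,z)=0$, then $\phi(E,Z)\in\mathcal H$, and its $\mathcal Z$-component lies in the span of the $Z_a$. In particular, $E\in\mathcal W$.*

*Proof* First let $Z=(G,T_{\sigma_1},\dots,T_{\sigma_k})$ with each $\sigma_a$ of series type. Lemma 4(b) is the recursion of the Wick (multivariate Hermite) polynomials. So each Wick monomial in the $T_{\sigma_a}$ is $\approx$ the matrix of the corresponding parallel composition.

Let $a$ be bounded and continuous. Entrywise multiplication by $a(E,G)$ gives $\mathbb Ea$ times that matrix, plus the matrix of the diagram with an added edge labeled $a-\mathbb Ea$. Consequently, any sum $p$ of products of such functions $a$ with polynomials evaluates to the constant $\mathbb Ep$ plus a combination of diagram matrices of the two types. By Lemma 3(c), its average entry tends to $\mathbb Ep$.

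Gaussian laws are determined by their moments, so the empirical law converges weakly. All moments in $z$ converge, and so does the second moment in $e$. The functions $p$ are dense in $L^2(e,z)$, and uniform integrability gives
$$|\phi(E,Z)-p(E,Z)|^2=\mathbb E(\phi-p)^2.$$
Hence $\phi(E,Z)\in\mathcal H$. Convergence in $W_2$ and membership in $\mathcal H$ pass to linear combinations and limits, so they hold for general $Z$.

Finally, let $Z'\in\mathcal Z$ be orthogonal to all $Z_a$. Apply the first statement to $(Z,Z')$. The limit $z'$ is independent of $(e,z)$, so $\langle\phi(E,Z),Z'\rangle=0$. ∎

An *expression* is a function of several matrices built from finitely many linear combinations and Lipschitz maps $f[\cdot]$. It is Lipschitz for $\|\cdot\|$, uniformly in $m$.

For $W_1,\dots,W_k\in\mathcal W$, the *Gaussian model* replaces the $W_a$ by linear combinations of $G^{(1)},G^{(2)},\dots$ with the same Gram matrix. These are independent of $X$.

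**Lemma 6** *We have $X\in\mathcal Z$. For $W=(W_1,\dots,W_k)$ with components in $\mathcal W$, every expression $F(X,W)$ lies in $\mathcal H$, and its $\mathcal W$-component lies in the span of the $W_a$. The limiting inner products and the $W_2$-limits of the spectra of such expressions are the same as in the Gaussian model.*

*Proof* Let $A_1,\dots,A_l$ be finite combinations of parallel type matrices. A *polynomial* is a combination of words $A_{i_1}A_{i_2}^TA_{i_3}\cdots A_{i_{2j+1}}/m^j$.

Lemma 4(c) expands each word into series compositions. Those of length one lie in the span of the $A_i$, and the others lie in $\mathcal S$. The expansion is multilinear, and an isomorphism of series compositions splits into isomorphisms of the factors. Hence limiting inner products of polynomials depend only on $\beta$ and the Gram matrix of the $A_i$. Gaussian matrices are single-edge diagrams, so these limits equal those for Gaussian matrices.

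In particular, the even moments of the spectrum of a polynomial $p$ have the same limits in both models. The limiting law is compactly supported, because Gaussian matrices have operator norm $O(\sqrt m)$. A Lipschitz $f$ with $f(0)=0$ can be approximated on this support by an odd polynomial $q$. Then $|f[p]-q[p]|$ is small in both models. By induction, every expression in the $A_i$ is approximated by the same polynomials in both models.

The limiting spectrum of $G$ has no atoms. Approximating its monotone transport to $\nu$ in $L^2$ shows that $X$ is a limit of matrices $q[G]$ with $q$ Lipschitz. Thus $X$ is a limit of polynomials in $G$, and $X\in\mathcal Z$.

Each $W_a$ is a limit of finite combinations of parallel type matrices orthogonal to $G$. Expressions are Lipschitz, so membership in $\mathcal H$ and agreement with the Gaussian model pass to these limits.

Finally, if $W'\in\mathcal W$ is orthogonal to all $W_a$, it is independent of $(X,W)$ in the Gaussian model. Hence $\langle F(X,W),W'\rangle=0$. ∎

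Both lemmas extend to admissible functions. Suppose that the empirical law of the argument converges in $W_2$ to $\mu$, that $h$ is admissible, and that $\tilde h$ is Lipschitz. The squared distance between the two outputs tends to $\int(h-\tilde h)^2d\mu$, which can be made arbitrarily small.

For a finite family of matrices, or its span, let $\operatorname{Ent}(\cdot)$ be the closure of its centered Lipschitz entrywise functions. Let $\operatorname{Spec}(\cdot)$ be the closure of its expressions. The next lemma contains two Cramér–Rao inequalities.

**Lemma 7** *(a) Let $Z\in\mathcal Z$ with $\tau=|Z|^2>0$, and let $Z'$ be a finite family in $\mathcal Z$ orthogonal to $Z$. Every $F\in\operatorname{Ent}(E+Z,Z')$ satisfies*
$$\langle F,Z\rangle\le\tau\sqrt{J_E(\tau)}\,|F|,\qquad |F-E|^2\ge\operatorname{mmse}(\tau).$$

*(b) Let $W\in\mathcal W$ with $v=|W|^2>0$, and let $W'$ be a finite family in $\mathcal W$ orthogonal to $W$. Every $F\in\operatorname{Spec}(X+W,W')$ satisfies*
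$$\langle F,W\rangle\le v\sqrt{J_X(v)}\,|F|.$$

*Proof* (a) By Lemma 5, this is a statement about scalars, with $z'$ independent of $(e,z)$. It follows from the definition of mmse and from $\mathbb E[\mathbb E(z\mid e+z)^2]=\tau^2J_E(\tau)$.

(b) By (3) and Cauchy–Schwarz, $J_X(v)\le1/v$. By Lemma 6 and continuity, it suffices to treat an expression $F$ in the Gaussian model. Let $C$ be its Lipschitz constant, put $M=X+W$, and average over $W'$ to get $\bar F(M)$. The Gaussian Poincaré inequality and Jensen's inequality give
$$\langle F,W\rangle=\langle\bar F,W\rangle+o(1),\qquad \|\bar F\|\le\|F\|+o(1).$$

The map $\bar F$ is $C$-Lipschitz and commutes with left and right orthogonal multiplication. Sign changes of rows and columns show that it sends $\sqrt m\operatorname{diag}(y_i)$ to a diagonal matrix $\sqrt m\operatorname{diag}(\phi_i)$. Exchanging two diagonal entries gives $|\phi_i-\phi_j|\le C|y_i-y_j|$. Changing the sign of one row gives $|\phi_i|\le Cy_i$.

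Therefore $\bar F(M)=f[M]$ for a random $C$-Lipschitz function $f$ with $f(0)=0$. For each fixed smooth $f$, (3) and (6) give
$$\langle f[M],W\rangle\le v\sqrt{J_X(v)}\,\|f[M]\|+o(1).$$
The spectrum of $M$ converges in $W_2$. By the Arzelà–Ascoli theorem, finitely many smooth functions therefore approximate all our $C$-Lipschitz functions to any given accuracy, with probability tending to one. So the inequality also holds for the random $f$. ∎

### 7.3 Proof of Theorem 1

*Proof* Put $Z_t=X-X_t$ and $W_t=M_t-X$. Then (4) reads
$$Z_0=X,\qquad W_t=\psi_t(E+Z_t)-Z_t,\qquad Z_{t+1}=f_t[X+W_t]-W_t.$$
Suppose that $Z_t\in\mathcal Z$ and $|Z_t|^2=a_t$, as is true for $t=0$.

By Lemma 5, the $\mathcal Z$-component of $\psi_t(E+Z_t)$ is a multiple of $Z_t$. By (5), it equals $Z_t$. Thus $W_t\in\mathcal W$, and $|W_t|^2=b_t$ by Pythagoras.

By Lemma 6 and (5), the $\mathcal W$-component of $f_t[X+W_t]$ is $W_t$. Thus $Z_{t+1}\in\mathcal Z$ and $|Z_{t+1}|^2=a_{t+1}$.

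Parts (a) and (b) now follow from Lemmas 5 and 6, and (c) from $\mathcal Z\perp\mathcal W$. ∎

### 7.4 Proof of Lemma 1

*Proof* Since $e$ is not constant, $\operatorname{mmse}(\tau)>0$, so $\Phi_E>0$. Monotonicity of $\Phi_E$ is Stam's (1959) inequality $1/J_E(\tau+s)\ge1/J_E(\tau)+s$.

We have $J_X(v)\le1/v$, and $f(y)=y$ shows that $J_X(v)>0$. Suppose that $\mu_v$ has an atom at $a$. Take smooth $f_k$ with uniformly bounded derivatives, $f_k'(a)=1$, and supports shrinking to $\{\pm a\}$. Then $\int f_k^2d\mu_v\to0$, while dominated convergence gives $\lim D_{\mu_v}(f_k)\ge\beta\mu_v(\{a\})^2/2$. This contradicts $J_X(v)<\infty$.

For monotonicity of $\Phi_X$, take orthogonal $W,W'\in\mathcal W$ with squared norms $v$ and $s$. If $D_{\mu_{v+s}}(f)=1$, then $F=f[X+W+W']-W'$ satisfies
$$\langle F,W\rangle=v,\qquad |F|^2=\int f^2d\mu_{v+s}-s.$$
Lemma 7(b) gives $1/J_X(v+s)-s\ge1/J_X(v)$.

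For positivity, note that $J_X$ depends only on $\nu$ and $\beta$. We may take $X$ deterministic with operator norm $O(\sqrt m)$, and put $W=\sqrt v\,\Gamma$ and $M=X+W$. For antisymmetric $A$ and $B$, the matrix $f[M]$ is orthogonal to $AM+MB$. By (3), for any random choice of $A$ and $B$,
$$v^2J_X(v)\le|W-AM-MB|^2. \tag{8}$$
Take $B=0$ and $A=\theta(WX^T-XW^T)/m$. Then $\langle W,AM\rangle\to\theta v\tau_0$ and $|AM|=O(\theta)$. For small $\theta>0$, the right side of (8) is less than $v$. Hence $\Phi_X(v)>0$. ∎

### 7.5 Proof of Theorem 2

*Proof* We argue by induction over the steps. By periodization and Fejér summation, a compactly supported $C^1$ function and its derivative are bounded, locally uniform limits of trigonometric polynomials with rational frequencies. Odd functions need only sines. Since $\mu_v$ has compact support, the dictionaries of Algorithm 1 approach both suprema in (6).

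Suppose that the errors entering a step lie in $\mathcal Z$ or $\mathcal W$, as in Appendix 7.3, and that their variance tends to the value in (7) as $K\to\infty$. This value is positive by Lemma 1.

By Lemmas 5 and 6, the Gram matrix and the constraint vector of the step converge as $m\to\infty$. The limiting Gram matrix is positive definite, because the dictionary consists of linearly independent analytic functions and the limiting law has no atoms. For large $K$, the constraint vector is nonzero. So the coefficients converge to those of the population minimizer, and replacing them by their limits changes the iterate negligibly.

The minimizer satisfies (5). In the entrywise step it is centered because the dictionary contains the constants. The argument of Appendix 7.3 therefore applies.

It remains to let $K\to\infty$. By (6) and monotonicity, $a_t^K\ge\tau_t$ and $b_t^K\ge v_t$. For a fixed trigonometric polynomial, the ratios in (6) are continuous in the variance. Choosing one that is nearly optimal at $\tau_t$ shows that $a_t^K\to\tau_t$ implies $\limsup_K b_t^K\le v_t$. In the same way, $b_t^K\to v_t$ implies $a_{t+1}^K\to\tau_{t+1}$. ∎

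### 7.6 Proof of Theorem 3

*Proof* As the program runs, we maintain finite-dimensional spaces
$$\mathcal R\subset\mathbb RE+\mathcal Z,\qquad \mathcal M\subset\mathbb RX+\mathcal W.$$
Both contain $Y$, their sum contains every matrix computed so far, and
$$\mathcal M\subset\operatorname{Ent}(\mathcal R),\qquad \mathcal R\subset\operatorname{Spec}(\mathcal M). \tag{9}$$
Initially $\mathcal R=\mathcal M=\mathbb RY$. Linear steps need no change.

By (9), the output $A$ of an entrywise step lies in $\operatorname{Ent}(\mathcal R)$. By Lemma 5, its $\mathcal Z$-component equals that of some $R\in\mathcal R$. We add $A-R\in\mathcal W$ to $\mathcal M$ and leave $\mathcal R$ unchanged.

Likewise, the output $A$ of a spectral step lies in $\operatorname{Spec}(\mathcal M)$. By Lemma 6, its $\mathcal W$-component equals that of some $M\in\mathcal M$. We add $A-M\in\mathcal Z$ to $\mathcal R$ and leave $\mathcal M$ unchanged.

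Both updates preserve all the stated properties. Lemmas 5 and 6 also show that the limiting laws needed for admissibility exist.

Define the two noise levels
$$\tau=\min\{|Z|^2:Z\in\mathcal Z,\ E+Z\in\mathcal R\},\qquad v=\min\{|W|^2:W\in\mathcal W,\ X+W\in\mathcal M\},$$
with minimizers $Z$ and $W$. The space $\mathcal R$ is spanned by $E+Z$ and $\mathcal R\cap\mathcal Z$, and minimality gives $Z\perp\mathcal R\cap\mathcal Z$. The analogous statement holds for $\mathcal M$. Thus Lemma 7 applies to $\operatorname{Ent}(\mathcal R)$ and $\operatorname{Spec}(\mathcal M)$.

The matrix
$$F=Z+W=(E+Z)+(X+W)-Y$$
belongs to both spaces. It satisfies $|F|^2=\tau+v$, $\langle F,Z\rangle=\tau$ and $\langle F,W\rangle=v$. Hence, at every stage,
$$v\ge\Phi_E(\tau)\ \text{ if }\tau>0,\qquad \tau\ge\Phi_X(v)\ \text{ if }v>0. \tag{10}$$

Until the first spectral step, $\tau=\tau_0$. Suppose that $\tau\ge\tau_j$ just before spectral step $j+1$. Then $v\ge v_j$ by (10) and Lemma 1. The step does not change $v$, so afterwards $\tau\ge\Phi_X(v_j)=\tau_{j+1}$. The other steps do not change $\tau$.

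The test function $f(y)=y$ gives $\tau_1\le\tau_0$, so $(\tau_j)$ is non-increasing. Therefore $\tau\ge\tau_t$ at the end of the program. Since $Y-A\in\operatorname{Ent}(\mathcal R)$, Lemma 7(a) gives
$$|A-X|^2=|(Y-A)-E|^2\ge\operatorname{mmse}(\tau)\ge\operatorname{mmse}(\tau_t)=\delta_t.$$
Sharpness follows from Theorem 2, because the errors of $X_t$ and $M_t$ are orthogonal. ∎

### 7.7 Proof of Lemma 2

*Proof* For the lower bound we use a deterministic particle flow, familiar from rectangular finite free convolution (Gribinski and Marcus 2022). Put $c=m-n+1$. On the chamber $y_1>\dots>y_n>0$ define
$$U(y)=\sum_{i<j}\log(y_i^2-y_j^2)+c\sum_i\log y_i,\qquad h=\frac{\nabla U}m,\qquad \frac{dy}{dv}=\frac h2.$$
Along the flow $U$ increases and $\|y\|_2^2$ grows at rate $n$. So the flow stays in the chamber for all $v\ge0$.

Expanding the square gives
$$m^2\|h\|_2^2=\sum_{i<j}\left(\frac2{(y_i-y_j)^2}+\frac2{(y_i+y_j)^2}\right)+\sum_i\frac{c^2}{y_i^2}. \tag{11}$$
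The cross terms containing $c$ cancel by antisymmetry. Those with three distinct indices cancel because the second divided difference of a linear function is zero.

*Step 1: $v\|h\|_2^2$ is non-decreasing.* Put $p=y-vh$ and $\Lambda=-\nabla^2U/m$. Homogeneity gives $\Lambda y=h$, hence $dp/dv=-\Lambda p/2$. Explicitly,
$$m(\Lambda p)_i=\frac{cp_i}{y_i^2}+\sum_{j\ne i}\left(\frac{p_i-p_j}{(y_i-y_j)^2}+\frac{p_i+p_j}{(y_i+y_j)^2}\right).$$
Let $p$ lie in the cone $p_1\ge\dots\ge p_n\ge0$. Term by term, $p_i=p_{i+1}$ implies $(\Lambda p)_i\le(\Lambda p)_{i+1}$, and $p_n=0$ implies $(\Lambda p)_n\le0$. The linear equation for $p$ therefore preserves the cone, in which $p(0)=y(0)$ lies. Also $(\Lambda p)_1\ge0$, so $p_1\le y_1(0)$.

For each linear form $\ell(y)=y_i\pm y_j$ or $y_i$ in (11),
$$\frac d{dv}\frac v{\ell(y)^2}=\frac{\ell(p)}{\ell(y)^3}\ge0.$$
This proves the claim.

*Step 2: small times.* Take $r/n\to\gamma$. Choose bounded, distinct, positive initial values $y_1,\dots,y_r$ whose empirical law, together with $n-r$ zeros, tends to $\nu$. Start the other coordinates so that $Q=\sum_{i>r}y_i^2$ equals $\varepsilon^2$. With $\kappa=(m-r)(n-r)/m$,
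$$Q'=\sum_{i>r}y_ih_i=\kappa-\frac1m\sum_{j\le r<i}\frac{2y_i^2}{y_j^2-y_i^2}.$$
Fix $m$ and let $\varepsilon\to0$. Up to time $\varepsilon$ we have $Q\le\varepsilon^2+\kappa\varepsilon$, and the first $r$ coordinates move by $O(\varepsilon)$. Hence $Q'(\varepsilon)\to\kappa$. By Cauchy–Schwarz, at time $\varepsilon$,
$$\varepsilon\|h\|_2^2\ge\varepsilon Q'^2/Q\ge\kappa-o(1).$$
Choose $\varepsilon\le1/m$ so that this is at least $\kappa-1$. By Step 1, for every fixed $v>0$,
$$\liminf_{m\to\infty}\ v\|h\|_2^2/n\ge1-d. \tag{12}$$

*Step 3: the limit.* Let $\hat\mu$ be the empirical law of $y$. For smooth $f$,
$$\frac1n\sum_ih_if(y_i)=D_{\hat\mu}(f)+o(1). \tag{13}$$
The same calculation with $f=y^{2k-1}$ shows that the even moments of $\hat\mu$ converge to the solution of the triangular system
$$\frac d{dv}\int y^{2k}d\mu=k\,D_\mu(y^{2k-1}),\qquad \mu|_{v=0}=\nu.$$
By the heat equation and the divergence formula, the moments of $\mu_v$ solve the same system. Hence $\hat\mu\to\mu_v$ in $W_2$.

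View $y,p,h$ as step functions on $(0,1)$. Then $y$ converges in $L^2$ to the decreasing quantile function of $\mu_v$, which is injective because $\mu_v$ has no atoms. The functions $p$ are monotone and uniformly bounded, so they converge in $L^2$ along a subsequence.

Thus $h=(y-p)/v$ converges along that subsequence to some $\xi\in L^2(\mu_v)$ composed with the quantile function. By (13), $\int\xi f\,d\mu_v=D_{\mu_v}(f)$ for all smooth $f$. These functions are dense in $L^2(\mu_v)$, so $J_X(v)=\int\xi^2d\mu_v$. Now (12) gives $vJ_X(v)\ge1-d$.

*The limit $v\to0$.* Apply (8) with $X=\sqrt m\operatorname{diag}(x_i)$, and set $x_i=0$ for $n<i\le m$. Choose antisymmetric $A,B$ so that $AX+XB$ equals $W$ at the positions with $|x_i-x_j|>\varepsilon$, and vanishes elsewhere.

For $i,j\le n$, this is a $2\times2$ system in $(A_{ij},B_{ij})$ with least singular value $\sqrt m\,|x_i-x_j|$. For $i>n$, it is the single equation $\sqrt m\,A_{ij}x_j=W_{ij}$. Therefore
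$$\|A\|_F+\|B\|_F=O\!\left(\frac{\|W\|_F}{\varepsilon\sqrt m}\right),\qquad |AW+WB|=O(v/\varepsilon).$$
Suppose that $\nu$ has no positive atom. As $m\to\infty$ and then $\varepsilon\to0$, the fraction of remaining positions tends to $\beta(1-\gamma)^2+(1-\beta)(1-\gamma)=1-d$. So (8) gives $\limsup_{v\to0}vJ_X(v)\le1-d$. ∎

### 7.8 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4* (a) For $\tau\le\tau_0$ we have $\Phi_E(\tau)\le\tau(1-i_0)/i_0$. Lemma 2 gives $\Phi_X(v)\le vd/(1-d)$. The product of the two factors is less than 1 when $d<i_0$. The bound follows by induction, and recovery follows from Theorem 2.

(b) Choose $\tau$ with $\tau J_E(\tau)<d$, and put $v=\Phi_E(\tau)>\tau(1-d)/d$. By scaling and Lemma 2, as $\lambda\to\infty$,
$$\Phi_{\lambda X}(v)=\lambda^2\Phi_X(v/\lambda^2)\to\frac{vd}{1-d}>\tau.$$
For large $\lambda$, the recursion for $\lambda X$ starts above $\tau$. By monotonicity it stays above $\tau$. Theorem 3 gives the claim with $\delta=\operatorname{mmse}(\tau)$. ∎

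*Proof of Corollary 1* (a) The ratio in (6) is at most $J_E(\tau)$ for every bounded Lipschitz $\psi$. Let $\psi$ clip its argument at $\pm k\sqrt\tau$. Then
$$\mathbb E\psi'\ge(1-\rho)\Pr(|g|<k),\qquad \operatorname{Var}\psi\le\tau\big[(1-\rho)\mathbb E\min(g^2,k^2)+\rho k^2\big].$$
Hence $i(P)\ge i_H(\rho)$, and Theorem 4(a) applies.

(b) Use $\psi(x)=\chi(x/\sqrt\tau)$ with $\chi\in C_c^\infty$. As $\tau\to0$, the event $e\ne0$ contributes nothing, by dominated convergence. Thus
$$\liminf_{\tau\to0}\tau J_E(\tau)\ge(1-\rho)\sup_\chi\frac{(\mathbb E\chi'(g))^2}{\mathbb E\chi(g)^2}=1-\rho.$$
So $i_0>d$ when $\tau_0$ is small enough, and Theorem 4(a) applies. ∎

## References

Ahn, K., Medarametla, D., & Potechin, A. (2016). Graph matrices: Norm bounds and applications. arXiv:1604.03423.

Benigni, L., & Péché, S. (2021). Eigenvalue distribution of some nonlinear models of random matrices. *Electronic Journal of Probability*, 26.

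Candès, E. J., Li, X., Ma, Y., & Wright, J. (2011). Robust principal component analysis? *Journal of the ACM*, 58(3).

Candès, E. J., Sing-Long, C. A., & Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Transactions on Signal Processing*, 61(19).

Celentano, M., Montanari, A., & Wu, Y. (2020). The estimation error of general first order methods. In *COLT*.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A., & Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 21(2).

*Denoising rotationally invariant matrices beyond Gaussian noise*. Preprint, arXiv:2612.43216.

Donoho, D. L., Johnstone, I., & Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory*, 59(6).

Dozier, R. B., & Silverstein, J. W. (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *Journal of Multivariate Analysis*, 98(4).

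Gribinski, A., & Marcus, A. W. (2022). A rectangular additive convolution for polynomials. *Combinatorial Theory*, 2(1).

Gu, S., Xie, Q., Meng, D., Zuo, W., Feng, X., & Zhang, L. (2017). Weighted nuclear norm minimization and its applications to low level vision. *International Journal of Computer Vision*, 121, 183–208.

He, Z., Chen, Q., Ma, J., Zhang, H., & Yuan, X. (2026). Extensive-rank matrix denoising under i.i.d. non-Gaussian noise. arXiv:2611.29179.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1).

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6.

Jones, C., & Pesenti, L. (2025). Fourier analysis of iterative algorithms. In *ICALP*.

Ma, J., & Ping, L. (2017). Orthogonal AMP. *IEEE Access*, 5.

Montanari, A., & Wu, Y. (2022). Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101.

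Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A., & Jain, P. (2014). Non-convex robust PCA. In *NIPS*.

Pennington, J., & Worah, P. (2017). Nonlinear random matrix theory for deep learning. In *NIPS*.

Polyanskiy, Y., & Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62(7).

Pourkamali, F., & Macris, N. (2024). Rectangular rotational invariant estimator for high-rank matrix estimation. arXiv:2403.04615.

Speicher, R., & Wendel, A. (2024). Entrywise application of non-linear functions on orthogonally invariant matrices. Preprint.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2(2).

Troiani, E., Erba, V., Krzakala, F., Maillard, A., & Zdeborová, L. (2022). Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.
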